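\documentclass{amsart}

\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem*{cor}{Corollary}
\newtheorem{lemma}{Lemma}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title[]{Eigenvector Phase Retrieval\\ without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $Ax=\lambda x$ be a real eigenpair of $A\in\R^{n\times n}$. Steinerberger and Wu recover the signs of $x$ from $A$, $\lambda$ and the magnitudes $|x_i|$ by a Kaczmarz iteration whose speed is governed by a spectral gap $\sigma_{n-1}$. We show that $\sigma_{n-1}$ can be replaced by $\sigma_{n-k}$. Up to logarithms, the price depends only on how well magnitudes distinguish vectors in the span of the last $k$ singular vectors. For an arbitrary matrix with a Gaussian perturbation of fixed relative size, this recovers any real eigenvector exactly in $O(n\log^3 n)$ steps, which is nearly linear time in the size of the matrix. The earlier bound is at least of order $n^3\log n$ on a typical symmetric Gaussian matrix. For a singular Wishart matrix, $O(\log^3 n)$ matrix-vector products suffice if the magnitudes are known, and order $n$ are necessary if they are not.
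\end{abstract}

\maketitle

\section{Introduction}
Suppose that we know a matrix $A\in\R^{n\times n}$, a real eigenvalue $\lambda$ and the magnitudes $|x_i|$ of an eigenvector $Ax=\lambda x$. What is missing is the vector of signs $\varepsilon\in\{-1,1\}^n$ with $x_i=\varepsilon_i|x_i|$. The task of finding it was introduced by Steinerberger \& Wu \cite{sw}. They observe that $\varepsilon$ is a null vector of
$$C=D^{-1}(A-\lambda I)D,\qquad D=\diag(|x_1|,\dots,|x_n|),$$
and run the randomized Kaczmarz method \cite{sv} on $C$. Write $\sigma_1\geq\dots\geq\sigma_n$ for singular values. Their main theorem states that the set $S$ of wrong signs of the $j$-th iterate $y_j$ satisfies
$$\E\left[\min\{\#S,n-\#S\}\cdot\|y_j\|^2\right]\leq n\left(1-\frac{\sigma_{n-1}^2(C)}{\|C\|_F^2}\right)^j\|y_0\|^2 .$$
From a random start, this gives all the signs after about
\begin{equation}\label{old}
\frac{\|C\|_F^2}{\sigma_{n-1}^2(C)}\log n
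\end{equation}
steps of cost $O(n)$ each. The magnitudes enter only through the rescaling and the final rounding, and \eqref{old} is the rate of a general solver for $Cy=0$. It is large whenever $\lambda$ has close neighbors in the spectrum, which is the usual situation. So the question that motivates \cite{sw} remains.
\begin{quote}
\textbf{Problem.} Can the magnitudes be used to find $x$ substantially faster than is possible without them? Can they take the place of the spectral gap?
\end{quote}
We answer both questions affirmatively. Pushing a vector towards the span of the last $k$ singular vectors is cheap when $\sigma_{n-k}$ is large. The expensive part of computing an eigenvector is to locate $x$ inside that span, and we let the magnitudes do this part. We then prove that they can do it for every matrix after a small random perturbation, so that $O(n^2\log^3n)$ arithmetic operations suffice.

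We know of no later work that improves \eqref{old} by using the magnitudes, so the comparison is with general solvers. Accelerated Kaczmarz methods, due to Lee \& Sidford \cite{ls} and Allen-Zhu, Qu, Richt\'arik \& Yuan \cite{aqry}, replace the ratio in \eqref{old} by $\sum_i\|c_i\|/\sigma_{n-1}(C)$, where $c_i$ are the rows of $C$. On a symmetric Gaussian matrix this bound is still cubic time (\S 3.2). Direct methods take time $n^{\omega+o(1)}$, where $\omega$ is the exponent of matrix multiplication; the bound $\omega\leq 9/4$ was recently announced \cite{omega}. Whether a random linear system can be solved in less than $n^\omega$ time is Problem 2.8 in \cite{simons}. If the matrix is accessed through matrix-vector products, then order $n$ products are needed for eigenvalue problems and linear systems \cite{bhsw,dem}, and for linear systems a random perturbation does not change this \cite{dmmm}.

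Our algorithm is assembled from known ideas. It begins with the semidefinite relaxation of phase retrieval \cite{csv,dh,wdm}, and the quantity $\beta$ below is a null space property in the spirit of Kabanava, Kueng, Rauhut \& Terstiege \cite{kkrt}. We solve the relaxation by the matrix multiplicative weights of Arora \& Kale \cite{ak}, measuring the diagonal in $\ell^1$ as in \cite{bkf}. The last step uses the box constraint of PhaseMax \cite{br,gs} and a stopping time as in \cite{jg,tv}. The main difficulty is to verify the null space property. Our measurement vectors are the rows of a basis of a spectral subspace. They are not independent, and without a gap there is no perturbation formula for them. We treat this, in the smoothed model of Spielman \& Teng \cite{st}, by a version of the planting trick of Achlioptas \& Coja-Oghlan \cite{ac}. The nearest results on random matrices that we know are no-gaps delocalization (Rudelson \& Vershynin \cite{rv}) and the Gaussian behavior of almost eigenvectors of random regular graphs (Backhausz \& Szegedy \cite{bs}).

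\section{Results}
\subsection{Summary.} The paper is organized as follows.
\begin{enumerate}
\item The algorithm is described in \S 2.2.
\item Theorem 1, in \S 2.3, bounds its cost for a deterministic matrix in terms of $\sigma_{n-k}$. The case $k=1$ contains \eqref{old}.
\item Theorem 2, in \S 2.4, shows that after a Gaussian perturbation the parameters in Theorem 1 do not depend on the dimension.
\item \S 3 contains examples, including a lower bound for all algorithms that do not know the magnitudes (Theorem 3).
\item The proofs are in \S 4.
\end{enumerate}
We work in exact real arithmetic. A \emph{row step} consists of $O(n)$ operations involving at most one row of the matrix, as in one Kaczmarz iteration. The letters $c,K$ and the symbol $\lesssim$ refer to positive universal constants.

\subsection{The Algorithm.}
Let $n\geq2$, let $M\in\R^{n\times n}$ have rows $m_1,\dots,m_n$, and let $x$ be a unit vector with $Mx=0$. We are given $M$ and the numbers $a_i=|x_i|$, and $a_{\min}$ denotes the smallest nonzero $a_i$. One can take $M=A-\lambda I$. One can also take $M=C$ with the null vector $\varepsilon/\sqrt n$.

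For a subspace $E\subset\R^n$ we define
$$\beta(E)=\inf\ \frac12\sum_{i=1}^n\left|u_i^2-Z_{ii}\right|,$$
where the infimum runs over unit vectors $u\in E$ and matrices $Z\succeq0$ of trace $1$ with range in $E\cap u^\perp$. If $\dim E\leq1$, we set $\beta(E)=1$. A unit vector $u$ defines a probability distribution $(u_i^2)_{i=1}^n$, and $\beta(E)\in[0,1]$ measures how far it must be, in total variation, from a mixture of the distributions of vectors in $E$ orthogonal to $u$.

Let $E_k$ be the span of right singular vectors belonging to the $k$ smallest singular values of $M$. The algorithm takes two parameters $\delta,\beta$ such that, for some $1\leq k<n$,
\begin{equation}\label{hyp}
0<\delta\leq\sigma_{n-k}(M)\qquad\mbox{and}\qquad 0<\beta\leq\beta(E_k).
\end{equation}
It does not need $k$ or $E_k$. With a small universal constant $c_1\leq1/4$, put
$$\theta=c_1\beta^2,\qquad \eta=\sqrt{\theta}\,\delta,\qquad r=\lceil\theta^{-2}\rceil,\qquad T=\lceil\theta^{-2}\log n\rceil$$
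and
\begin{equation}\label{Q}
Q=\eta^2(M^TM+\eta^2I)^{-1}.
\end{equation}
Then $0\preceq Q\preceq I$ and $Qx=x$. Moreover $x\in E_k$, the space $E_k$ is invariant under $Q$, and $Q$ has norm at most $\theta$ on $E_k^\perp$. We never form $Q$. An accelerated Kaczmarz method gives an approximation $\widetilde Qz$ of $Qz$ to any accuracy $\xi$ (Lemma 2). Finally, $\clip$ is the nearest point projection onto the box $\prod_i[-a_i,a_i]$, and we set $0/\|0\|=0$.

\begin{quote}
\textbf{Algorithm.}
\begin{enumerate}
\item For $t=0,\dots,T-1$, let $S_t=\theta\sum_{s<t}QW_sQ$. Draw a standard Gaussian matrix $\Gamma_t\in\R^{n\times r}$ and compute, as in Lemma 2, an approximation $Y_t$ of
$$Y_t^*=\frac{Qe^{S_t/2}\Gamma_t}{\|e^{S_t/2}\Gamma_t\|_F}.$$
Let $W_t$ be diagonal, with $i$-th entry $1$ if $(Y_tY_t^T)_{ii}<a_i^2$ and $0$ otherwise.
\item Pick $Y$ uniformly among $Y_0,\dots,Y_{T-1}$ and a standard Gaussian $g\in\R^r$. Set $w=YY^TYg$ and $z_0=\clip(w/\|w\|)$.
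\item With accuracy $\xi=\beta^2/400$, iterate
$$z_{j+1}=\clip\big(\widetilde Qz_j/\|\widetilde Qz_j\|\big).$$
Return the signs of $z_J$, where $J=\lceil200\beta^{-2}\log(1/a_{\min})\rceil$.
\end{enumerate}
\end{quote}
Step (1) keeps a few vectors near $E_k$ and rewards the coordinates in which they have less mass than $x$. Step (2) extracts one vector close to $\pm x$, and step (3) corrects the remaining signs.

\subsection{The Theorem: Analysis of the Algorithm.}
Recovery always means exact recovery of the signs of all nonzero entries, up to one global sign.

\begin{thm}[Main Result]
Assume \eqref{hyp}. With probability at least $3/4$, the algorithm recovers $x$. The number of row steps is
$$\lesssim N\cdot\left(\frac{\log^3n}{\beta^{13}}+\frac{\log(1/a_{\min})}{\beta^4}\right),\qquad\mbox{where}\quad N=n+\frac1\delta\sum_{i=1}^n\|m_i\|.$$
If $k=1$, then steps (1) and (2) can be simplified so that $\log^3n$ becomes $\log n$. The algorithm can also be run using only products with $M$ and $M^T$. Their number obeys the same bound with $1+\|M\|/\delta$ in place of $N$.
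\end{thm}

Take $M=C$, $k=1$, $\beta=1$ and $\delta=\sigma_{n-1}(C)$. Since $\sum_i\|c_i\|\leq\sqrt n\,\|C\|_F$ and $\|C\|_F^2\geq(n-1)\delta^2$, the bound is at most a constant multiple of \eqref{old}. This case is just the known accelerated rate. The new content is that $k$ may be large, even proportional to $n$, and that neither $k$ nor $\sigma_{n-1}$ appears in the cost. In particular, $\lambda$ need not be simple.

By Lemma 1, $\pm x$ are the only null vectors of $M$ with the given magnitudes. An answer can therefore be checked in $n$ row steps, and repetition gives an algorithm that is always right and has the same expected cost up to a constant.

\subsection{Perturbed matrices.}
Theorem 1 is useful when $\sigma_{n-k}$ and $\beta(E_k)$ are both large for some $k$. A little noise guarantees this. Let
$$A=A_0+\rho G,\qquad\|A_0\|\leq1,$$
where $A_0$ is arbitrary and $G$ has independent $\mathcal N(0,1/n)$ entries. We also allow the symmetric model, in which $A_0$ is symmetric and $G$ is replaced by $(G+G^T)/\sqrt2$.

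\begin{thm}
Let $Kn^{-1/12}\leq\rho\leq1$. In both models the following hold.
\begin{enumerate}
\item[(a)] With probability at least $1-e^{-c\rho^4n}$, we have $\|G\|\leq3$ and, for every $\lambda\in\R$ and every subspace $E$,
$$\|(A-\lambda I)v\|\leq c\rho^5\|v\|\ \mbox{ for all } v\in E\quad\implies\quad\beta(E)\geq c\rho^2.$$
\item[(b)] With probability at least $1-K/n$, all entries of all real unit eigenvectors of $A$ have magnitude at least $n^{-9}$.
\end{enumerate}
\end{thm}

Given a real eigenvalue $\lambda$, let $k$ be the number of singular values of $M=A-\lambda I$ below $\delta=c\rho^5$. Then $\beta(E_k)\geq c\rho^2$, and $k<n$ because $\beta(\R^n)=0$. Since $\|M\|\leq8$, Theorem 1 gives the following.

\begin{cor}
With probability at least $1-K/n$, the matrix $A$ has the following property. For each real eigenpair, the algorithm recovers $x$ from $A$, $\lambda$ and $(|x_i|)_{i=1}^n$ with probability at least $3/4$ in
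$$\lesssim\rho^{-31}\,n\log^3n\quad\mbox{row steps.}$$
\end{cor}

For fixed $\rho$ this is within a factor $\log^3n$ of the time needed to read $A$. The eigenpair and the magnitudes are those of the perturbed matrix. We have not optimized the exponents or the constants, and we make no claim about practical performance.

\section{Examples}
\subsection{Hadamard matrices.}
Let $A=H\Lambda H^T$, where $\Lambda$ is diagonal and $H$ is orthogonal with entries $\pm n^{-1/2}$. A subspace containing two columns of $H$ has $\beta=0$, so such subspaces are of no use in Theorem 1. If $\lambda$ is a double eigenvalue, then $\sigma_{n-2}>0$, but two different eigenvectors produce the same data. Thus $\sigma_{n-1}$ cannot be replaced by $\sigma_{n-k}$ without some condition on $E_k$. By Theorem 2, the obstruction does not survive a perturbation.

\subsection{A symmetric Gaussian matrix.}
Take the symmetric model with $A_0=0$ and $\rho=1$. The following statements hold with probability tending to $1$. The spectrum lies in $[-3,3]$, so at least half of the eigenvalues $\lambda$ have a neighbor $\lambda'$ within $24/n$. Any two eigenvectors $x,x'$ form a uniformly random orthonormal pair, so their signs agree in between $n/3$ and $2n/3$ places. The vector $y=D^{-1}x'$ satisfies $Cy=(\lambda'-\lambda)y$, and by \cite[Lemma 2]{sw} its component orthogonal to $\varepsilon$ has norm at least $\|y\|/\sqrt3$. Hence $\sigma_{n-1}(C)\lesssim1/n$. Also, by the symmetry of $A$,
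$$\sqrt n\,\|C\|_F\geq\sum_i\|c_i\|\geq\frac1{\sqrt n}\sum_{i\neq j}|A_{ij}|\frac{|x_j|}{|x_i|}\geq\frac1{\sqrt n}\sum_{i\neq j}|A_{ij}|\gtrsim n.$$
For these eigenvalues, the guaranteed numbers of row steps compare as follows.
\begin{center}
\begin{tabular}{ll}
Steinerberger \& Wu \cite{sw} & $\gtrsim n^3\log n$\\
accelerated Kaczmarz \cite{aqry} & $\gtrsim n^2\log n$\\
the Corollary & $\lesssim n\log^3n$
\end{tabular}
\end{center}

\subsection{A Wishart matrix.}
In the last example, the speedup is provably due to the magnitudes. Let $X\in\R^{(n-1)\times n}$ have independent $\mathcal N(0,1/n)$ entries and let $A=X^TX$. Almost surely $\lambda=0$ is a simple eigenvalue. Let $x$ be a unit eigenvector for it, with signs $\varepsilon$.

\begin{thm}
Given the magnitudes of $x$, the algorithm recovers $x$ with probability at least $3/4-o(1)$ from $\lesssim\log^3n$ products with $A$. Without the magnitudes, any randomized algorithm that makes $q\geq1$ adaptive products with $A$ and returns $s\in\{-1,1\}^n$ satisfies
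$$\E\,\frac{\langle s,\varepsilon\rangle^2}{n^2}\lesssim\left(\frac qn\right)^{1/6}.$$
\end{thm}

So, without the magnitudes, even getting $51\%$ of the signs with probability $1/2$ requires $q\gtrsim n$.

\section{Proof}
The argument has three parts. In \S 4.1--4.5 we prove Theorem 1. Lemma 1 turns the definition of $\beta$ into two inequalities and Lemma 2 implements $Q$. The first inequality shows that steps (1) and (2) end near $\pm x$ (Lemma 3), and the second that step (3) contracts (Lemma 4). In \S 4.6--4.9 we prove Theorem 2. We show that a random family of approximate null vectors is extremely unlikely to witness a small value of $\beta$ (Lemma 6), whereas a single witness would produce many (Lemma 7). Theorem 3 is proved in \S 4.10.

We write $\|\cdot\|_*$ for the nuclear norm. We will use $\|\diag X\|_1\leq\|X\|_*$ and
\begin{equation}\label{factor}
\|YY^T-Y'Y'^T\|_*\leq2\|Y-Y'\|_F\qquad\mbox{if }\ \|Y\|_F,\|Y'\|_F\leq1.
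\end{equation}
In \S 4.1--4.5 we assume \eqref{hyp}. There $P$ is the orthogonal projection onto $E_k$ and $P^\perp=I-P$.

\subsection{Lemma 1: two inequalities.}
\begin{lemma}
(a) Let $Y$ be a matrix with $n$ rows and $\|Y\|_F\leq1$, and put $\Delta(Y)=\sum_i(a_i^2-(YY^T)_{ii})_+$. Then
$$\beta\,\|YY^T-xx^T\|_*\leq6\Delta(Y)+8\|P^\perp Y\|_F.$$
(b) If $h\in\R^n$ satisfies $x_ih_i\geq0$ for all $i$, then
$$\beta\,\|h\|\leq3\langle x,h\rangle+2\|P^\perp h\|.$$
\end{lemma}

\begin{proof}
Let $X$ be symmetric, with trace zero, range in $E_k$ and at most one negative eigenvalue. Either $X=0$, or $X=\frac12\|X\|_*(Z-uu^T)$ with $u,Z$ as in the definition of $\beta(E_k)$. In both cases
\begin{equation}\label{nsp}
\beta\,\|X\|_*\leq\|\diag X\|_1.
\end{equation}

(a) Since $\tr YY^T\leq1=\sum_ia_i^2$, we have $\|\diag(YY^T-xx^T)\|_1\leq2\Delta(Y)$. Let $Z=PYY^TP$. By \eqref{factor}, $\|Z-YY^T\|_*\leq2\|P^\perp Y\|_F$, and so
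$$d:=\|\diag(Z-xx^T)\|_1\leq2\Delta(Y)+2\|P^\perp Y\|_F.$$
Note that $|1-\tr Z|\leq d$. The matrix $X=Z-(\tr Z)xx^T$ satisfies \eqref{nsp} and $\|\diag X\|_1\leq2d$. Hence $\beta\|Z-xx^T\|_*\leq3d$, and the triangle inequality gives (a).

(b) Write $h=sx+h_1+h_2$ with $s=\langle x,h\rangle\geq0$ and $h_2=P^\perp h$, so that $h_1\in E_k\cap x^\perp$. The nonzero eigenvalues of $xh_1^T+h_1x^T$ are $\pm\|h_1\|$. By \eqref{nsp},
$$\beta\|h_1\|\leq\sum_i|x_i(h_1)_i|\leq\sum_i|x_ih_i|+s+\|h_2\|=2s+\|h_2\|.$$
It remains to use $\|h\|\leq s+\|h_1\|+\|h_2\|$ and $\beta\leq1$.
\end{proof}

\subsection{Lemma 2: applying $Q$.}
We use the following result \cite[Theorem 5.1]{aqry}. Suppose that $f:\R^n\to\R$ is $\mu$-strongly convex and that $\partial_if$ is $L_i$-Lipschitz in the $i$-th variable. For $0<\xi\leq1/2$, accelerated coordinate descent started at $0$ finds $\alpha$ with
\begin{equation}\label{acd}
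\E f(\alpha)-\min f\leq\xi^2\,(f(0)-\min f)
\end{equation}
in $\lesssim\sum_i\sqrt{L_i/\mu}\cdot\log(1/\xi)$ iterations. An iteration evaluates one partial derivative $\partial_if$ and forms a bounded number of linear combinations of stored vectors and the coordinate vector $e_i$.

\begin{lemma}
(a) Given $z\in\R^n$ and $0<\xi\leq1/2$, one can compute a random vector $\widetilde Qz$ in $\lesssim\beta^{-1}N\log(1/\xi)$ row steps such that
$$\langle\widetilde Qz,x\rangle=\langle z,x\rangle\qquad\mbox{and}\qquad\E\|\widetilde Qz-Qz\|^2\leq\xi^2\,\|z-\langle z,x\rangle x\|^2.$$
(b) Given $\sum_{s<t}W_s$ and $\Gamma_t$, one can compute $Y_t$ in $\lesssim\beta^{-9}N\log^2n$ row steps such that $\|Y_t\|_F\leq1$ and $\E\|Y_t-Y_t^*\|_F\leq\theta$.

The same holds for products with $M$ and $M^T$, with $1+\|M\|/\delta$ in place of $N$.
\end{lemma}

\begin{proof}
(a) Consider
$$f(\alpha)=\tfrac12\|M^T\alpha\|^2+\tfrac12\eta^2\|\alpha\|^2-\langle\alpha,Mz\rangle.$$
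Here $\mu=\eta^2$ and $L_i=\|m_i\|^2+\eta^2$, so $\sum_i\sqrt{L_i/\mu}\lesssim N/\beta$. We have $\partial_if=\langle m_i,M^T\alpha-z\rangle+\eta^2\alpha_i$. If the image under $M^T$ is kept along with each stored vector, then an iteration is a row step. The minimizer $\alpha^*=(MM^T+\eta^2I)^{-1}Mz$ satisfies $z-M^T\alpha^*=Qz$. We set $\widetilde Qz=z-M^T\alpha$, and the first identity follows from $Mx=0$. The error bound follows from \eqref{acd}, because
$$\|\widetilde Qz-Qz\|^2\leq2(f(\alpha)-\min f)$$
and
$$2(f(0)-\min f)=\langle z,(I-Q)z\rangle\leq\|z-\langle z,x\rangle x\|^2.$$
For products with $M$ and $M^T$, we use conjugate gradients, which achieve \eqref{acd} in $\lesssim(1+\|M\|/\eta)\log(1/\xi)$ iterations.

(b) Write $B=S_t/2=QFQ$, where $F$ is diagonal and $\|F\|\leq R:=\theta T$. Let $\widetilde B=\widetilde QF\widetilde Q$, applied column by column with fresh randomness each time. Put $\|V\|_{L^2}=(\E\|V\|_F^2)^{1/2}$. Two applications of (a) give $\|\widetilde BV-BV\|_{L^2}\leq3R\xi\|V\|_{L^2}$, and by induction
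$$\|\widetilde B^j\Gamma_t-B^j\Gamma_t\|_{L^2}\leq R^j\left((1+3\xi)^j-1\right)\|\Gamma_t\|_F.$$
Therefore $X=e^B\Gamma_t$ and $\widetilde X=\sum_{j\leq d}\widetilde B^j\Gamma_t/j!$ satisfy
$$\|\widetilde X-X\|_{L^2}\leq\left(3R\xi e^{4R}+2^{-d}e^{2R}\right)\|\Gamma_t\|_F.$$
Since $B\succeq0$, we have $\|\Gamma_t\|_F\leq\|X\|_F$. We can thus choose $d$ and $\log(1/\xi)$ of order $\theta^{-1}\log n$ so that $\xi\leq\theta/2$ and the right side is at most $\theta\|X\|_F/4$. Then $\widetilde X/\|\widetilde X\|_F$ is within $\theta/2$ of $X/\|X\|_F$ in $L^2$. We apply $\widetilde Q$ once more and project onto the Frobenius unit ball, which contains $Y_t^*$. The result is $Y_t$. The cost is $\lesssim rd\cdot\beta^{-1}N\log(1/\xi)\lesssim\beta^{-9}N\log^2n$.
\end{proof}

\subsection{Lemma 3: getting close.}
\begin{lemma}
If $c_1$ is small enough, then $\min_\pm\|z_0\pm x\|\leq\beta/100$ with probability at least $0.9$.
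\end{lemma}

\begin{proof}
Let $Z_t=e^{S_t}/\tr e^{S_t}$ and $H_t=QW_tQ$. Since $0\preceq H_t\preceq I$, we have $e^{\theta H_t}\preceq(1+\theta^2)I+\theta H_t$. The Golden--Thompson inequality $\tr e^{S+H}\leq\tr(e^Se^H)$ gives
$$\log\tr e^{S_{t+1}}\leq\log\tr e^{S_t}+\theta\tr(W_tQZ_tQ)+\theta^2.$$
On the other hand, $Qx=x$ implies $\log\tr e^{S_T}\geq\langle x,S_Tx\rangle=\theta\sum_{t<T}\langle x,W_tx\rangle$. So, for every outcome of the random choices,
\begin{equation}\label{regret}
\frac1T\sum_{t<T}\tr\left(W_t(xx^T-QZ_tQ)\right)\leq\frac{\log n}{\theta T}+\theta\leq2\theta.
\end{equation}

Next we compare $QZ_tQ$ with $Y_tY_t^T$. Condition on $S_t$ and put $V=r^{-1/2}Z_t^{1/2}\Gamma_t$, so that $Y_t^*=QV/\|V\|_F$. The squared norm of each row of $V$ or $QV$ is its mean times a variable with law $\chi_r^2/r$, and $\E|\chi_r^2/r-1|\leq\sqrt{2/r}$. Summing over the rows,
$$\E\|\diag(QVV^TQ-QZ_tQ)\|_1\leq\sqrt{2/r},\qquad\E\left|\|V\|_F^2-1\right|\leq\sqrt{2/r}.$$
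We also have $QVV^TQ=\|V\|_F^2\,Y_t^*Y_t^{*T}$ and $\|Y_t^*\|_F\leq1$. Together with \eqref{factor} and Lemma 2(b), this yields
$$\E\|\diag(Y_tY_t^T-QZ_tQ)\|_1\leq2\sqrt{2/r}+2\theta\leq5\theta.$$
By the choice of $W_t$, we have $\Delta(Y_t)=\tr(W_t(xx^T-Y_tY_t^T))$. Hence \eqref{regret} shows that the matrix $Y$ of step (2) satisfies $\E\Delta(Y)\leq7\theta$. Since $\|P^\perp Q\|\leq\theta$, it also satisfies $\E\|P^\perp Y\|_F\leq2\theta$. By Lemma 1(a), $\zeta=\|YY^T-xx^T\|_*$ has mean at most $58\theta/\beta=58c_1\beta$.

Given $Y$, we have $\E\|Yg\|^2\leq1$, and $\langle x,Yg\rangle$ is Gaussian with variance at least $1-\zeta$. So there is a universal $K$ such that, for all small $c_1$, with probability at least $0.9$,
$$\zeta\leq Kc_1\beta,\qquad\|Yg\|\leq K,\qquad|\langle x,Yg\rangle|\geq1/K.$$
Then $w=YY^TYg$ is a nonzero multiple of a vector within $K^3c_1\beta$ of $x$. For small $c_1$, it follows that $w/\|w\|$ is within $\beta/100$ of $x$ or $-x$. Clipping fixes $\pm x$ and does not increase distances.
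\end{proof}

\subsection{Lemma 4: contraction.}
\begin{lemma}
If $\|z_j-x\|\leq\beta/20$, then, conditionally on $z_j$,
$$\E\|z_{j+1}-x\|^2\leq\left(1-\frac{\beta^2}{100}\right)\|z_j-x\|^2.$$
\end{lemma}

\begin{proof}
Let $h=x-z_j$. Because $z_j$ lies in the box, $x_ih_i\geq0$ for all $i$. Write $h=sx+h_1+h_2$ as in Lemma 1(b). That lemma and the Cauchy--Schwarz inequality give
\begin{equation}\label{cone}
s^2+\|h_2\|^2\geq\beta^2\|h\|^2/13.
\end{equation}
By Lemma 2(a), $\widetilde Qz_j=(1-s)x+v$ with $v\perp x$ and
$$\E\|v\|^2\leq\left(\|Q(h_1+h_2)\|+\xi\|h\|\right)^2\leq(1+3\xi)\|h\|^2-s^2-\tfrac12\|h_2\|^2.$$
Here we used that $Qh_1\perp Qh_2$ and $\|Qh_2\|\leq\theta\|h_2\|$. The distance between two unit vectors at an acute angle is at most the tangent of that angle, so $\|z_{j+1}-x\|\leq\|v\|/(1-s)$. Since $0\leq s\leq1/20$, we have $(1-s)^{-2}\leq1+3s$. Moreover
$$3s\,\E\|v\|^2\leq4s\|h\|^2\leq\tfrac12s^2+8\|h\|^4.$$
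Combining these estimates with \eqref{cone},
\begin{align*}
\E\|z_{j+1}-x\|^2&\leq(1+3\xi+8\|h\|^2)\|h\|^2-\tfrac12\left(s^2+\|h_2\|^2\right)\\
&\leq\left(1+\frac{11\beta^2}{400}-\frac{\beta^2}{26}\right)\|h\|^2\leq\left(1-\frac{\beta^2}{100}\right)\|h\|^2.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of Theorem 1.}
\begin{proof}
Condition on a vector $z_0$ as in Lemma 3, and replace $x$ by $-x$ if necessary. Let $\tau$ be the first $j$ with $\|z_j-x\|>\beta/20$. By Lemma 4, $\|z_{\min(j,\tau)}-x\|^2$ is a nonnegative supermartingale, so $\Prob(\tau<\infty)\leq1/25$. The same lemma gives
$$\E\left[\|z_J-x\|^2\,1_{\tau\geq J}\right]\leq e^{-\beta^2J/100}\|z_0-x\|^2\leq10^{-4}a_{\min}^2.$$
A wrong sign forces $\|z_J-x\|\geq a_{\min}$. The probability of success is thus at least $0.9\cdot(1-1/25-10^{-4})>3/4$.

By Lemma 2, step (1) costs $\lesssim T\beta^{-9}N\log^2n\lesssim\beta^{-13}N\log^3n$. Step (2) takes $O(nr)$ operations. Step (3) costs $\lesssim J\beta^{-1}N\log(400/\beta^2)\lesssim\beta^{-4}N\log(2/a_{\min})$. Products with $M$ and $M^T$ are counted in the same way.

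If $k=1$, we obtain $w$ by applying $\widetilde Q$ with $\xi=1/4$ to a standard Gaussian vector $j$ times. The component along $x$ is unchanged. Since $\theta+\xi\leq1/2$, the orthogonal component has mean square at most $4^{-j}n$. So the conclusion of Lemma 3 holds for some $j\lesssim\log(n/\beta)$, at a cost $\lesssim\beta^{-2}N\log n$.
\end{proof}

\subsection{Lemma 5: few small singular values.}
We turn to Theorem 2. In \S 4.6--4.8, $\lambda\in\R$ is deterministic and $M=A-\lambda I$. We use three standard facts about Gaussians (see \cite{ds,led}).
\begin{itemize}
\item An $L$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\E e^{t(F-\E F)}\leq e^{t^2L^2/2}$ for all real $t$.
\item In both models, $\Prob(\|G\|>3)\leq2e^{-cn}$.
\item The least singular value of a standard Gaussian $d\times r$ matrix, $d\geq r$, is at least $\sqrt d-\sqrt r-t$ with probability at least $1-e^{-t^2/2}$.
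\end{itemize}
The first lemma is an estimate of Wegner type. We include a proof that covers both models.

\begin{lemma}
Let $\eta\geq\rho/n$ and define $Q$ by \eqref{Q}. Then
$$\Prob\left(\tr Q>2n\eta/\rho\right)\leq n\,e^{-n\eta/(11\rho)}.$$
\end{lemma}

\begin{proof}
Let $M_i$ be $M$ without its $i$-th row and column, let $b_i$ be the $i$-th column of $M$ without its $i$-th entry, and let $Q_i=\eta^2(M_iM_i^T+\eta^2I)^{-1}$. Then
\begin{align*}
\frac1{Q_{ii}}&=\min_{v_i=1}\left(\|v\|^2+\eta^{-2}\|Mv\|^2\right)\\
&\geq\min_{v'\in\R^{n-1}}\left(\|v'\|^2+\eta^{-2}\|b_i+M_iv'\|^2\right)=\eta^{-2}\langle b_i,Q_ib_i\rangle.
\end{align*}
Since $\sigma_j(M_i)\leq\sigma_j(M)$, we have $\tr Q_i\geq\tr Q-1$. The vector $g=\sqrt n\,b_i/\rho$ is Gaussian with identity covariance and is independent of $M_i$. Whatever its mean,
$$\E\left[e^{-\langle g,Q_ig\rangle/2}\mid M_i\right]\leq\det(I+Q_i)^{-1/2}\leq2^{-\tr Q_i/2}.$$
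By Markov's inequality, $\langle g,Q_ig\rangle\leq\tr Q_i/2$ has conditional probability at most $e^{-\tr Q_i/11}$. So, outside an event of the stated probability, every $i$ with $\tr Q_i\geq n\eta/\rho$ satisfies $\langle b_i,Q_ib_i\rangle\geq\rho^2\tr Q_i/(2n)$.

Suppose that this holds and $\tr Q>2n\eta/\rho\geq2$. Then $\tr Q_i\geq\tr Q/2>n\eta/\rho$ for all $i$, and hence $Q_{ii}\leq4n\eta^2/(\rho^2\tr Q)$. Summing over $i$ gives $\tr Q\leq2n\eta/\rho$, a contradiction.
\end{proof}

\subsection{Lemma 6: witnesses are rare.}
Fix $0<c_0\leq1/10$ with $(8ec_0^2)^{1/4}\leq e^{-9}/2$. For the proof of Theorem 2 we give $r$ and $\eta$ new values,
$$\gamma=\frac{c_0\rho}{40},\qquad r=\lceil\gamma^{-2}\rceil,\qquad\eta=\frac{\rho\gamma^4}{100},$$
and define $Q$ by \eqref{Q}. If the constant $K$ in the assumption $\rho\geq Kn^{-1/12}$ is large enough, then
\begin{equation}\label{large}
r^2\rho^2\leq n\eta^2\qquad\mbox{and}\qquad10^5\,r\leq n\eta^2.
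\end{equation}
For $U\in\R^{n\times r}$, let $\ell(U)\in\R^n$ be the vector of the Euclidean norms of its rows. We call $U$ a \emph{witness} for $M$ if there is $y\in\R^n$ with
$$|y_i|=\ell(U)_i\ \mbox{ for all } i,\qquad\dist(y,\ran U)\geq\tfrac12,\qquad\|My\|\leq c_0\rho.$$
For fixed $M$, let $p(M)$ be the probability that $n^{-1/2}Q^{1/2}\Gamma$ is a witness, where $\Gamma\in\R^{n\times r}$ is standard Gaussian.

\begin{lemma}
We have $\E\sqrt{p(M)}\leq e^{-4n}$.
\end{lemma}

\begin{proof}
First let $U$ be deterministic. Let $\Pi$ be the projection onto $(\ran U)^\perp$, a space of dimension $d\geq n/2$. At most $2^n$ vectors $y$ satisfy the first two conditions, and they depend only on $U$. In both models, orthogonal invariance shows that $\Pi G\Pi$ is independent of $GU$, while $G(I-\Pi)$ is determined by $GU$. Given $MU$, the vector $\Pi My$ is therefore Gaussian with covariance at least
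$$\frac{\rho^2\|\Pi y\|^2}{n}\,\Pi\succeq\frac{\rho^2}{4n}\,\Pi.$$
Its density is at most $(2n/(\pi\rho^2))^{d/2}$, and a ball of radius $c_0\rho$ in $\R^d$ has volume at most $(2\pi ec_0^2\rho^2/d)^{d/2}$. Consequently
\begin{equation}\label{cond}
\Prob\left(U\mbox{ is a witness for }M\mid MU\right)\leq2^n(8ec_0^2)^{n/4}\leq e^{-9n}.
\end{equation}

The matrix $n^{-1/2}Q^{1/2}\Gamma$ has density $\varphi(M,U)/\Phi(M)$, where
$$\varphi(M,U)=\exp\left(-\frac n2\|U\|_F^2-\frac n{2\eta^2}\|MU\|_F^2\right),\qquad\Phi(M)=\left(\frac{2\pi}n\right)^{nr/2}(\det Q)^{r/2}.$$
The point is that $\varphi$ depends on $M$ only through $MU$. By Fubini's theorem and \eqref{cond},
$$\E[\Phi\,p]=\int\E\left[\varphi(M,U)\,1_{U\text{ is a witness}}\right]dU\leq e^{-9n}\,\E\Phi.$$

It remains to remove the weight $\Phi$. The gradient of $\log\Phi$ with respect to $M$ is $-rM(M^TM+\eta^2I)^{-1}$, whose Frobenius norm is at most $r\sqrt n/(2\eta)$. The matrix $M$ is a $\rho\sqrt{2/n}$-Lipschitz function of $n^2$ standard Gaussians. So $\log\Phi$ is a Lipschitz function of these with constant $r\rho/\eta\leq\sqrt n$, by \eqref{large}. It follows that $\E\Phi\cdot\E\Phi^{-1}\leq e^n$. By the Cauchy--Schwarz inequality,
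$$\E\sqrt p\leq\left(\E[\Phi\,p]\cdot\E\Phi^{-1}\right)^{1/2}\leq e^{-4n}.\qedhere$$
\end{proof}

\subsection{Lemma 7: small $\beta$ produces many witnesses.}
\begin{lemma}
Let $M$ be a fixed matrix with $\|M\|\leq9$ and $\tr Q\leq2n\eta/\rho$. Suppose that a subspace $E$ satisfies $\beta(E)<\gamma^2$ and $\|Mv\|\leq\eta\|v\|$ for all $v\in E$. Then $\sqrt{p(M)}\geq e^{-2n}/2$.
\end{lemma}

\begin{proof}
Choose $u$ and $Z$ as in the definition of $\beta(E)$, with
$$\sum_i\left(|u_i|-\sqrt{Z_{ii}}\right)^2\leq\sum_i|u_i^2-Z_{ii}|\leq2\gamma^2.$$
We first reduce the rank of $Z$ by sampling, as in Maurey's empirical method. Let $V=r^{-1/2}Z^{1/2}\Gamma'$, where $\Gamma'\in\R^{n\times r}$ is standard Gaussian. Then $\ell(V)_i$ has the law of $\sqrt{Z_{ii}}\,\chi_r/\sqrt r$, and
$$\E(\chi_r/\sqrt r-1)^2\leq\E(\chi_r^2/r-1)^2=2/r\leq2\gamma^2.$$
We can therefore fix a matrix $V$, with columns in $E\cap u^\perp$, such that $\|\ell(V)-|u|\|\leq3\gamma$. Here $|u|=(|u_i|)_{i=1}^n$. In particular $\|V\|_F^2\leq2$, and $H=\sqrt n\,Q^{-1/2}V$ satisfies
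$$\|H\|_F^2=n\left(\|V\|_F^2+\eta^{-2}\|MV\|_F^2\right)\leq4n.$$

Now consider
$$U=n^{-1/2}Q^{1/2}(H+\Gamma)=V+n^{-1/2}Q^{1/2}\Gamma.$$
Each of the following events has probability at least $0.9$.
\begin{enumerate}
\item $\|U-V\|_F\leq\gamma$. Indeed, $\E\|U-V\|_F^2=r\tr Q/n\leq2r\eta/\rho\leq\gamma^2/25$.
\item $\|U^Tu\|^2\leq10r/n$. Indeed, $V^Tu=0$, so $\E\|U^Tu\|^2=r\langle u,Qu\rangle/n\leq r/n$.
\item The least singular value of $U$ is at least $\eta/20$. Indeed, projecting $H+\Gamma$ onto $(\ran H)^\perp$ gives a standard Gaussian matrix with at least $n-r$ rows. By \eqref{large}, its least singular value is at least $\sqrt n/2$ with probability at least $0.9$. Moreover $Q^{1/2}\succeq(\eta/10)I$.
\end{enumerate}
Suppose that all three occur. By (2), (3) and \eqref{large}, the projection of $u$ onto $\ran U$ has norm at most $20\eta^{-1}\sqrt{10r/n}\leq1/4$. Let $y$ have the magnitudes $\ell(U)$ and the signs of $u$, chosen arbitrarily where $u_i=0$. By (1), $\|y-u\|\leq4\gamma\leq1/4$. Hence
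$$\dist(y,\ran U)\geq\tfrac12\qquad\mbox{and}\qquad\|My\|\leq\eta+36\gamma\leq c_0\rho.$$
So $U$ is a witness with probability at least $1/2$.

The density of $H+\Gamma$ with respect to the law of $\Gamma$ has second moment $e^{\|H\|_F^2}\leq e^{4n}$. The Cauchy--Schwarz inequality now gives $1/2\leq\sqrt{p(M)}\,e^{2n}$.
\end{proof}

\subsection{Proof of Theorem 2.}
\begin{proof}
(a) Choose at most $11/\eta$ points of $[-5,5]$ such that every point of this interval is within $\eta/2$ of one of them. Note that $\eta\geq\rho/n$ by \eqref{large}. By Lemma 5, Lemma 6 and Markov's inequality, outside an event of probability at most
$$2e^{-cn}+\frac{11}\eta\left(ne^{-n\eta/(11\rho)}+2e^{-2n}\right)$$
we have $\|G\|\leq3$, and at each chosen point we have $\tr Q\leq2n\eta/\rho$ and $\sqrt{p(M)}<e^{-2n}/2$. Since $1/\eta\leq n$ and $n\eta/\rho\gtrsim\rho^4n\geq K^4n^{2/3}$, this probability is at most $e^{-c\rho^4n}$ for a smaller $c$.

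Outside this event, $\|A\|\leq4$. Let $E\neq\{0\}$ satisfy $\|(A-\lambda I)v\|\leq\eta\|v\|/2$ for all $v\in E$. Then $|\lambda|\leq5$. At the nearest chosen point we have $\|M\|\leq9$ and $\|Mv\|\leq\eta\|v\|$ on $E$. Lemma 7 shows that $\beta(E)\geq\gamma^2$. This proves (a), since $\eta/2$ and $\gamma^2$ are constant multiples of $\rho^5$ and $\rho^2$.

(b) The discriminant of $A$ is a nonzero polynomial in the entries of $G$, so almost surely all eigenvalues are simple. For $i\neq j$, let $\mathcal B_{ij}$ be the set of matrices that have a real unit eigenvector $x$ with $|x_i|<n^{-9}$ and $x_i^2+x_j^2\geq1/n$. If the conclusion of (b) fails, then $A$ lies in some $\mathcal B_{ij}$. It suffices to prove $\Prob(A\in\mathcal B_{ij})\lesssim n^{-3}$.

Let $O$ rotate the $(i,j)$ coordinate plane by an independent angle $\phi$, uniform in $[0,n^{-4}]$. Given $\phi$, the matrix $OAO^T$ has the law of $OA_0O^T+\rho G$. This is a translate of the Gaussian law of $A$, and the total variation distance between the two is
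$$\lesssim\frac{\sqrt n}\rho\,\|OA_0O^T-A_0\|_F\lesssim\frac{\sqrt n}{\rho}\,n^{-4}\leq n^{-3}.$$
Now condition on $A$ instead. Up to sign, $OAO^T$ has at most $n$ real unit eigenvectors $Ox$. For each of them, $R=(x_i^2+x_j^2)^{1/2}$ is unchanged by the rotation, and $(Ox)_i=R\cos(\phi+\phi_0)$ for some $\phi_0$. If $R\geq n^{-1/2}$, then $|(Ox)_i|<n^{-9}$ has probability $\lesssim n^4\cdot n^{-17/2}$. Thus $\Prob(OAO^T\in\mathcal B_{ij})\lesssim n^{-7/2}$, and the claim follows.
\end{proof}

\subsection{Proof of Theorem 3.}
\begin{proof}
\emph{With the magnitudes.} Append an independent row $g$ to $X$ to obtain a square matrix $G$ as in \S 2.4. Let $\kappa>0$ be a small constant, let $E$ be the span of the eigenvectors of $A$ with eigenvalue below $\kappa^2$, and let $k=\dim E$. The following statements hold with probability $1-o(1)$.

On $E\cap g^\perp$ we have $\|Gv\|\leq\kappa\|v\|$, so $G$ has at least $k-1$ singular values that are at most $\kappa$. Lemma 5, with $M=G$ and $\eta=\kappa$, gives $k\leq4\kappa n+1$. Since $g$ is independent of $E$, its projection onto $E$ has norm at most $4\sqrt\kappa$. Hence $\|Gv\|\leq5\sqrt\kappa\,\|v\|$ on $E$. For small $\kappa$, Theorem 2(a) applied to $G$ gives $\beta(E)\geq c$. Moreover $\sigma_{n-k}(A)\geq\kappa^2$ and $\|A\|\leq9$. Finally, $a_{\min}\geq n^{-3}$ because $\pm x$ is uniform on the sphere. Theorem 1 with $M=A$ gives the first claim.

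\emph{Without the magnitudes.} We use the description of adaptive queries to a Wishart matrix from \cite{bhsw}, and we compare two numbers of degrees of freedom as in \cite{swo}. We may assume that the algorithm is deterministic, that $n$ is large and that $q\leq n/4$. Put $k=3\lceil(n/q)^{1/3}\rceil\leq n/4$.

Define a law $\Prob_m$ on pairs $(A,x)$ as follows. The vector $x$ is uniform on the sphere, and $nA=\sum_{j\leq m}g_jg_j^T$, where the $g_j$ are independent standard Gaussians in $x^\perp$. If the eigenvector in the theorem is given a random sign, then the pair in the theorem has law $\Prob_n$. Indeed, both laws are orthogonally invariant, and in both the nonzero eigenvalues of $nA$ are the squared singular values of a standard Gaussian $(n-1)\times n$ matrix.

We compare $\Prob_n$ with $\Prob_{n-k}$. Given $x$, the matrix $W=nA$ is Wishart on $x^\perp$ with $m$ degrees of freedom. For a unit vector $v\in x^\perp$, one step of the Bartlett decomposition gives $Wv=\chi_m^2v+\chi_mg$. Here $g$ is an independent standard Gaussian in $\{x,v\}^\perp$, and $W-(Wv)(Wv)^T/\chi_m^2$ is an independent Wishart matrix on $\{x,v\}^\perp$ with $m-1$ degrees of freedom. Apply this successively to the normalized component of each query orthogonal to $x$ and to the earlier directions, using any new direction if that component vanishes. This expresses all answers as a function of $x$, of independent variables $\chi^2_m,\dots,\chi^2_{m-q+1}$, and of independent standard Gaussians. The function does not depend on $m$.

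The relative entropy between gamma laws with the same scale and shapes $b,b'\geq n/4$ is a second order Taylor remainder of the log-gamma function. Its second derivative is at most $8/n$ in this range, so the relative entropy is at most $4(b-b')^2/n$. In our case $|b-b'|=k/2$. By Pinsker's inequality, the laws of $(x,s)$ under $\Prob_n$ and $\Prob_{n-k}$ are within $k\sqrt{q/n}$ in total variation.

Under $\Prob_{n-k}$, orthogonal invariance shows that $\ker A$ is a uniformly random subspace of dimension $k$ and that, given $A$, the vector $x$ is uniform on its unit sphere. Let $P$ be the projection onto $\ker A$. Given $A$, the vector $\varepsilon$ has the law of the signs of a centered Gaussian vector with covariance $P$, so
$$\left|\E[\varepsilon_i\varepsilon_j\mid A]\right|=\frac2\pi\arcsin\frac{|P_{ij}|}{\sqrt{P_{ii}P_{jj}}}\leq\frac{|P_{ij}|}{\sqrt{P_{ii}P_{jj}}}.$$
Since $s$ is determined by $A$ and $\|P\|_F=\sqrt k$, the Cauchy--Schwarz inequality gives $\E[\langle s,\varepsilon\rangle^2\mid A]\leq\sqrt k\sum_iP_{ii}^{-1}$. Each $P_{ii}$ has the beta law with parameters $k/2$ and $(n-k)/2$, so $\E P_{ii}^{-1}=(n-2)/(k-2)\leq3n/k$. Returning to $\Prob_n$, we conclude that
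$$\E\,\frac{\langle s,\varepsilon\rangle^2}{n^2}\leq\frac3{\sqrt k}+k\sqrt{\frac qn}\lesssim\left(\frac qn\right)^{1/6}.\qedhere$$
\end{proof}

\end{document}
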